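# A characterization of optimal-value functions of smooth parameterized convex programs with unique solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines which functions are optimal-value functions of parameterized convex programs with continuously differentiable data and finitely many constraints, when the strong Slater conditions hold and the optimal solution is unique at every parameter value. For such programs, Song and Barton compute lexicographic derivatives by linear programming. We show that a function on an open subset of $\mathbb R^n$ arises in this way if and only if (1) it is lower-$C^1$, (2) the number of its lexicographic derivatives at a point has a finite maximum $k$, and (3) its generalized gradient has finite depth $r$, where the depth is the length of a shortest chain of open sets on whose successive differences it is continuous. The least number of inequality constraints lies between $\max\{\log_2k,\sqrt{2r}-2\}$ and $(n+1)k^2r+1$, and both lower bounds are attained up to constant factors. It follows that a jointly convex program with continuously differentiable data, the strong Slater conditions and nonempty compact solution sets has the same optimal-value function as a partially convex program with unique solutions. The converse fails, even for a convex function of three parameters.

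**Keywords** Perturbation analysis · Generalized derivatives · Convex programs · Extended formulations

**Mathematics Subject Classification** 49J52 · 90C25 · 90C31

## 1 Introduction

We study the optimal-value functions

$$
\phi(y):=\min_{x\in X} f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0, \tag{1}
$$

of programs that are convex in $x$ and have continuously differentiable data. Song and Barton [18] evaluate lexicographic derivatives (L-derivatives) [13] of $\phi$ by solving linear programs. They assume the strong Slater conditions, together with either uniqueness of the optimal solution (the *partial convexity* case) or convexity in $(x,y)$ (the *joint convexity* case). These are assumptions on a formulation, and one function has many formulations. We therefore ask: *which functions have a formulation that meets these assumptions at every parameter value?*

Sensitivity analysis usually passes from the program to the function, as in [8, 12] and, for definable data without uniqueness, in [4]. The inverse results in [3, 10] prescribe the solution mapping, and they either allow nonsmooth data or treat piecewise affine mappings. Spingarn [19] characterized the lower-$C^1$ functions, which are locally maxima of compact families of smooth functions; this corresponds to infinitely many constraints. The theory of lifts [9, 23] describes the linear images of sections of a prescribed cone, and neighborliness is known to obstruct such lifts [1, 7, 17]. Modeling systems reformulate particular nonsmooth functions by smooth constraints, although the reformulation of the Euclidean norm in [5] omits the apex of its epigraph. To our knowledge, the optimal-value functions in (1) have not been characterized under the assumptions above.

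Let $Y\subset\mathbb R^n$ be open and let $\phi:Y\to\mathbb R$. Let $k(\phi)$ be the supremum of the number of L-derivatives of $\phi$ at a point. Let $r(\phi)$ be the depth of its generalized gradient (Definition 3), which counts nested levels of discontinuity. Our results, for programs that satisfy the strong Slater conditions throughout $Y$, are as follows.

- *Partial convexity.* The function $\phi$ has a formulation with a unique solution at every $y\in Y$ if and only if it is lower-$C^1$ and both $k(\phi)$ and $r(\phi)$ are finite. Together with $n$, these two numbers bound the least number of constraints from above and below. No semialgebraicity or piecewise differentiability is assumed.
- *Joint convexity.* Every optimal-value function of a jointly convex program with nonempty compact solution sets belongs to this class. For $n=3$, the class contains a convex function that has no such jointly convex formulation.

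The main difficulty is sufficiency. The gradient of $\phi$ may oscillate throughout a polytope near a singular set, and such sets may accumulate on one another. The constraints, however, must have continuous gradients and be convex in $x$. We transfer the oscillation to the multipliers by adding decision variables whose optimal values have logarithmically unbounded slopes.

Section 2 collects preliminaries. Section 3.1 proves the necessary conditions, Sect. 3.2 proves the characterization, and Sect. 3.3 treats joint convexity.

## 2 Preliminaries

### 2.1 Notation

The norm is Euclidean, $e_j$ is the $j$th unit vector, and $t_+:=\max\{t,0\}$. The set $Y\subset\mathbb R^n$ is nonempty and open. For an open $V\subset\mathbb R^n$, $d_V(y)$ is the distance from $y$ to $\mathbb R^n\setminus V$, and is $+\infty$ if $V=\mathbb R^n$.

An estimate "as $y,z\to\bar y$" is asserted along all sequences with this limit and with $y\ne z$. We suppress the sequence index and always write $\tau:=\|z-y\|$. To prove such an estimate, it suffices to show that every sequence has a subsequence along which it holds. We use this to separate cases.

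### 2.2 Generalized gradients and lexicographic derivatives

For a locally Lipschitz $\phi:Y\to\mathbb R$, Clarke's generalized gradient $\partial\phi(y)$ is the convex hull of all limits of gradients at points tending to $y$. The mapping $\partial\phi$ is locally bounded and has a closed graph.

**Definition 1** (from [6, 19]) A locally Lipschitz $\phi:Y\to\mathbb R$ is *lower-$C^1$* if, for each $\bar y\in Y$,

$$
\phi(z)-\phi(y)\ge s^{\mathrm T}(z-y)-o(\tau)\qquad\text{as } y,z\to\bar y,\ s\in\partial\phi(y). \tag{2}
$$

Convex functions have this property. By [6, 19], it is equivalent to being locally a maximum over a compact family of functions whose values and gradients are jointly continuous.

**Definition 2** (from [13]) Given a basis $d_1,\dots,d_n$ of $\mathbb R^n$, let $\phi^{(0)}:=\phi'(y;\cdot)$ and $\phi^{(j)}:=[\phi^{(j-1)}]'(d_j;\cdot)$. When these directional derivatives exist, $\phi^{(n)}$ is linear, and its gradient is an *L-derivative* of $\phi$ at $y$.

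The following is essentially Nesterov's description [13] for convex functions.

**Lemma 1** *If $\phi$ is lower-$C^1$, then its L-derivatives at $y$ exist and are the extreme points of $\partial\phi(y)$.*

*Proof* Clarke's directional derivative is the support function of $\partial\phi(y)$, so by (2) the same is true of $\phi'(y;\cdot)$. Differentiating a support function at $d$ gives the support function of the face exposed by $d$. Hence an L-derivative is the point left after maximizing $d_1^{\mathrm T}s,\dots,d_n^{\mathrm T}s$ in turn, and this point is extreme.

Conversely, suppose that an extreme point lies in a face with more than one element. It then maximizes over that face a linear function that is not constant on it. Repeating this step isolates the point. The directions used are linearly independent and can be completed to a basis. □

Thus, for lower-$C^1$ functions, $k(\phi)\le k$ means that every $\partial\phi(y)$ is a polytope with at most $k$ vertices.

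### 2.3 Set-valued mappings

Let $\Phi$ be a mapping with nonempty compact values on a subset $\Xi$ of a Euclidean space. Continuity of $\Phi$ on a subset means continuity of its restriction in the Hausdorff distance.

**Definition 3** A *chain of length $r$* is a sequence of relatively open sets $\emptyset=V_0\subset\dots\subset V_r=\Xi$. Its *layers* are the sets $V_i\setminus V_{i-1}$. The *depth* of $\Phi$ is the least length of a chain such that $\Phi$ is continuous on each layer, and is $\infty$ if no such chain exists. We write $r(\phi)$ for the depth of $\partial\phi$.

For a relatively closed $Z\subset\Xi$, let $D(Z)$ be the relative closure of the set of discontinuities of $\Phi|_Z$. The operator $D$ is monotone, and a chain as in the definition of depth satisfies $D(\Xi\setminus V_{i-1})\subset\Xi\setminus V_i$. Hence the depth is the least $r$ with $D^r(\Xi)=\emptyset$. This is the degree of discontinuity used by Hertling [11].

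We say that $\Phi$ is *generated by $q$ maps* if there is a chain such that, on each layer, $\Phi$ is the convex hull of finitely many continuous maps, with at most $q$ maps over all layers together.

**Lemma 2** *If $\Xi\subset\mathbb R^n$, $\Phi$ has depth $r<\infty$, and its values are polytopes with at most $k$ vertices, then $\Phi$ is generated by $(n+1)k^2r$ maps.*

*Proof* A limit of polytopes with at most $j$ vertices is the convex hull of at most $j$ limits of their vertices. Thus the number of vertices is lower semicontinuous on each layer. We may therefore refine the chain to one of length $kr$ such that this number is constant on each layer.

Let $S$ be such a layer, with $j$ vertices. By the same observation, the vertices can be labeled continuously near each point of $S$. Their average $\bar v$ is continuous on $S$.

Every open cover of a subset of $\mathbb R^n$ has a refinement consisting of $n+1$ families of pairwise disjoint open sets [14]. Hence $S$ is covered by relatively open sets $G_0,\dots,G_n$ such that the vertices have a continuous labeling $v_{i1},\dots,v_{ij}$ on $G_i$. Choose continuous $\psi_i:S\to[0,1]$ that vanish outside $G_i$ and satisfy $\max_i\psi_i=1$. The $(n+1)j$ maps $\bar v+\psi_i(v_{il}-\bar v)$ are continuous on $S$, and their convex hull is $\Phi$. □

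**Lemma 3** *If $\Phi$ is semialgebraic and its values are polytopes, then their numbers of vertices have a finite maximum $k$. Moreover, $\Phi$ has depth at most $\dim\Xi+1$ and is generated by $(\dim\Xi+1)k$ maps.*

*Proof* We use two standard facts [21, Chaps. 3 and 4]. A semialgebraic family of finite sets has bounded cardinality. A semialgebraic map is continuous outside a relatively closed semialgebraic subset of its domain of smaller dimension.

List the vertices in lexicographic order, repeating the last one if necessary. This gives $k$ semialgebraic maps. Apply the second fact to them on $\Xi$, then on the exceptional subset, and so on. □

## 3 Characterizing optimal-value functions

**Assumption 1** Let $X\subset\mathbb R^{n_x}$ be open and convex. Consider (1) for $y\in Y$, with $m$ inequality constraints and finitely many equality constraints. Suppose that

- I.1 $f$, $g$ and $h$ are continuously differentiable on $X\times Y$,

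and that, for each $y\in Y$,

- I.2 $f(\cdot,y)$ and $g(\cdot,y)$ are convex, and $h(\cdot,y)$ is affine;
- I.3 the strong Slater conditions hold: the vectors $\nabla_xh_i$ are linearly independent, and some $x\in X$ has $g(x,y)<0$ and $h(x,y)=0$;
- I.4 the set $M(y)$ of optimal solutions is nonempty and compact.

Such a program has *type P* if every $M(y)$ is a singleton. It has *type J* if $Y$ is convex and, on $X\times Y$, the functions $f$ and $g$ are convex and $h$ is affine.

These are the partial and joint convexity settings of [18], imposed at every parameter value. In type J we take $h$ affine, so that the constraints define a convex set. An additional closedness condition in [18] is not needed for necessity. It holds automatically for the programs that we construct, because they have $X=\mathbb R^{n_x}$.

### 3.1 Necessary conditions

Let $L:=f+\lambda^{\mathrm T}g+\mu^{\mathrm T}h$, and let $U(y)$ be the set of dual optimal solutions $(\lambda,\mu)$. Under Assumption 1, $U(y)$ is nonempty and equals the set of KKT multipliers at any $x\in M(y)$ [16, Sect. 28]. The next two results are classical in substance (cf. [8, 12, 18]). We prove them in the form that we need.

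**Lemma 4** *Under Assumption 1, let $y^i\to\bar y\in Y$. Every sequence of points of $M(y^i)\times U(y^i)$ has a subsequence converging to a point of $M(\bar y)\times U(\bar y)$.*

*Proof* Fix $\hat x\in M(\bar y)$. It is a limit of Slater points for $\bar y$. The projections of a Slater point onto the affine sets $\{h(\cdot,y^i)=0\}$ converge to it and are eventually feasible. Hence there are points $\hat x^i\to\hat x$ that are feasible for $y^i$.

Let $x^i\in M(y^i)$, and let $\epsilon>0$ be so small that $X$ contains the closed $\epsilon$-neighborhood of $M(\bar y)$. Suppose that infinitely many $x^i$ lie outside this neighborhood. For large such $i$, the segment $[\hat x^i,x^i]$ contains a feasible point at distance $\epsilon$ from $M(\bar y)$ whose objective value is at most $f(\hat x^i,y^i)$. A cluster point of these points is optimal for $\bar y$, which is a contradiction. We may therefore assume $x^i\to\bar x\in M(\bar y)$.

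If the multipliers were unbounded, normalization would give $(\lambda,\mu)\neq0$ with $\lambda\ge0$ such that $(\lambda^{\mathrm T}g+\mu^{\mathrm T}h)(\cdot,\bar y)$ and its gradient vanish at $\bar x$. This convex function is then nonnegative. Evaluating it at a Slater point gives $\lambda=0$, and linear independence gives $\mu=0$. So the multipliers are bounded, and the KKT conditions pass to the limit. □

We will use the following fact twice.

(A) *A differentiable convex function that is affine on a segment has the same gradient at both endpoints.*

Indeed, the tangent plane at one endpoint supports the function at the other.

**Proposition 1** *For a program of type P or J, the function $\phi$ is lower-$C^1$, and for every $y\in Y$ and $x\in M(y)$,*

$$
\partial\phi(y)=\{\nabla_yL(x,y,\lambda,\mu):(\lambda,\mu)\in U(y)\}. \tag{3}
$$

*Proof* For $(\lambda,\mu)\in U(y)$, the vector $\gamma(y,\lambda,\mu):=\nabla_yL(x,y,\lambda,\mu)$ does not depend on $x\in M(y)$. This is trivial for type P. For type J it follows from (A), because $L(\cdot,y,\lambda,\mu)$ is constant on $M(y)$. By Lemma 4, $\gamma$ is continuous on the graph of $U$, and the right-hand side $P(y)$ of (3) has a closed graph.

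For $x\in M(z)$ and $(\lambda,\mu)\in U(y)$, feasibility and strong duality give

$$
\phi(z)-\phi(y)\ge L(x,z,\lambda,\mu)-L(x,y,\lambda,\mu).
$$

By Lemma 4, $\phi$ is therefore locally Lipschitz. As $y,z\to\bar y$, pass to a subsequence along which $(x,\lambda,\mu)$ converges. The mean value theorem shows that the right-hand side is $\gamma(y,\lambda,\mu)^{\mathrm T}(z-y)+o(\tau)$. Thus (2) holds for $s\in P(y)$.

It follows that $P(y)\subset\partial\phi(y)$, and that $P(y)=\{\nabla\phi(y)\}$ wherever $\phi$ is differentiable. Since $P$ has convex values and a closed graph, $\partial\phi(y)\subset P(y)$. □

**Proposition 2** *For a program of type P or J,*

$$
k(\phi)\le2^m\qquad\text{and}\qquad r(\phi)\le\tfrac12(m+2)^2 .
$$

*Proof* Let $\Gamma:=\{(x,y):y\in Y,\ x\in M(y)\}$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the vectors $\nabla_xh_i$. On $\Gamma$, define the continuous matrix functions

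$$
B:=\begin{bmatrix}\Pi\nabla_xf&\Pi\nabla_xg_1\ \cdots\ \Pi\nabla_xg_m\\0&\operatorname{diag}(g)\end{bmatrix},\qquad H:=B^{\mathrm T}B .
$$

For a symmetric matrix $H$ of order $m+1$, let $\Lambda(H)$ be the set of $\lambda\ge0$ such that $(1,\lambda)\in\ker H$. The KKT conditions say that $\lambda\in\Lambda(H(x,y))$. They also determine $\mu$ as a continuous function of $(x,y,\lambda)$ that is affine in $\lambda$.

By (3), $\partial\phi(y)$ is thus the image of the polytope $\Lambda(H(x,y))$ under an affine map that depends continuously on $(x,y)\in\Gamma$. Distinct vertices of $\Lambda(H)$ have distinct supports, so $k(\phi)\le2^m$.

Apply Lemma 3 to $\Lambda$ on the set of symmetric matrices where it is nonempty and bounded. Its depth is at most

$$
\tfrac12(m+1)(m+2)+1\le\tfrac12(m+2)^2 .
$$

Let $\pi(x,y):=y$. Pulling a chain back by $H$ gives the same bound for the depth of $\partial\phi\circ\pi$ on $\Gamma$.

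Let $Z$ be closed in $\Gamma$. By Lemma 4, a sequence in $\pi(Z)$ that converges in $Y$ has a subsequence that lifts to a convergent sequence in $Z$. Hence $\pi$ maps closed sets to closed sets, and $D(\pi(Z))\subset\pi(D(Z))$. By induction, $D^i(Y)\subset\pi(D^i(\Gamma))$ for all $i$, which proves the bound on $r(\phi)$. □

### 3.2 Partial convexity

To prove the converse, we first construct a solution mapping and the constraint gradients along it. The constraints are then obtained by extension. This has the role that slack factorizations have in [9, 23]. In Definitions 4 and 5 and Lemmata 5 and 6, $\phi$ is a given lower-$C^1$ function on $Y$.

**Definition 4** A *lift* is a continuous map $\xi=(\phi,\zeta):Y\to\mathbb R^N$ whose first component is $\phi$. For a map $\nu=(w,u)$ with values in $\mathbb R^N\times\mathbb R^n$, put

$$
E[\nu](y,z):=w(y)^{\mathrm T}(\xi(z)-\xi(y))+u(y)^{\mathrm T}(z-y).
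$$

A continuous $\nu$ on an open set $V\subset Y$ is a *support field* if

$$
E[\nu](y,z)\le o(\tau)\qquad\text{as } y,z\to\bar y \text{ with } y\in V,\ z\in Y, \tag{4}
$$

for every $\bar y\in Y$, including those outside $V$.

The following extension result is a partially convex relative of the convex Whitney theorem of Azagra and Mudarra [2]. Smoothing by regularized maxima goes back to Richberg [15].

**Lemma 5** *If $\nu=(w,u)$ is a support field on $Y$, then there is $g\in C^1(\mathbb R^N\times Y)$, convex in $x$, such that*

$$
g(\xi(y),y)=0,\qquad g(x,y)>w(y)^{\mathrm T}(x-\xi(y))\quad\text{for }x\ne\xi(y). \tag{5}
$$

*Proof* A partition of unity in $y$ preserves all the required properties. It therefore suffices to construct $g$ for $y$ in the interior of a closed ball $Q\subset Y$.

By (4) and compactness, there is a nondecreasing $\omega$ with $\omega(0+)=0$ such that $E[\nu](p,y)<\|y-p\|\,\omega(\|y-p\|)$ for distinct $p,y\in Q$. The function $\Omega(t):=\int_0^{2t}\int_1^2\omega(ab)\,db\,da$ is $C^1$, with $\Omega(0)=\Omega'(0)=0$ and $\Omega(t)\ge t\omega(t)$. Define

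$$
G(x,y):=\max_{p\in Q}\ \{w(p)^{\mathrm T}(x-\xi(p))+u(p)^{\mathrm T}(y-p)-\Omega(\|y-p\|)\}.
$$

This function is convex in $x$, and it is Lipschitz when $y$ is restricted to a bounded set. For $y\in Q$ it is at least $w(y)^{\mathrm T}(x-\xi(y))$. At $(\xi(\bar y),\bar y)$ with $\bar y\in Q$, its value is $0$ and the only maximizer is $p=\bar y$. Hence $\nabla G$, where it exists, tends to $\nu(\bar y)$ at that point.

Let $r_i:=2^{-i}$. Choose, in this order:

- a polynomial map $\xi_i$ with $\|\xi_i-\xi\|\le r_i$ on $Q$;
- numbers $c_i\in(0,1]$ with $c_i(1+\max_Q\|\mathrm J\xi_i\|)\to0$, where $\mathrm J$ denotes the Jacobian;
- a mollification $G_i$ of $G$, of radius at most $r_i$, with $|G_i-G|\le c_ir_i$ on $\mathbb R^N\times Q$.

Put

$$
F_i:=G_i+c_i\Big(\sqrt{\|x-\xi_i(y)\|^2+r_i^2}-4r_i\Big),\qquad s:=\|x-\xi(y)\|.
$$

Each $F_i$ is smooth and convex in $x$, and

$$
G+c_i(s-6r_i)\le F_i\le G+c_i(s-r_i). \tag{6}
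$$

Let $g^K(x,y)$ be the unique $t$ such that $\sum_{i\le K}\big((F_i-t)_+/(c_ir_i)\big)^2=1$. The left-hand side is convex in $(x,t)$ and nonincreasing in $t$, so $g^K$ is convex in $x$. By the implicit function theorem, $g^K$ is $C^1$, and $\nabla g^K$ is a convex combination of those $\nabla F_i$ for which $F_i>g^K$. Moreover, $g^K$ is nondecreasing in $K$, and

$$
G+c_i(s-7r_i)\le g^K\le G+s\qquad(i\le K). \tag{7}
$$

Thus $g:=\lim_Kg^K$ is convex in $x$ and satisfies (5).

Near a point with $s>0$, (6) and (7) show that $F_{K+1}<g^K$ for all large $K$. Hence $g$ coincides there with some $g^K$ and is $C^1$.

Now consider a point $(\xi(\bar y),\bar y)$ and let $\epsilon>0$. There are an index $i_0$ and a ball about this point on which $s\le r_{i_0}/2$ and $\|\nabla F_i-\nu(\bar y)\|\le\epsilon$ for all $i>i_0$. On this ball, for $i\le i_0$ and large $K$,

$$
F_i\le G-c_ir_i/2<G-7c_Kr_K\le g^K .
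$$

Hence $\|\nabla g^K-\nu(\bar y)\|\le\epsilon$ on the ball. In the limit, $g$ differs there from the linear function with gradient $\nu(\bar y)$ by an $\epsilon$-Lipschitz function. So $g$ is differentiable at every such point, and its gradient is continuous there. □

Support fields will be constructed one layer at a time. For $s\in\mathbb R^n$ write $\hat s:=(-e_1,s)\in\mathbb R^N\times\mathbb R^n$, and let

$$
\mathcal K(y):=\{t\hat s:0\le t\le1,\ s\in\partial\phi(y)\}.
$$

When components are added to a lift, existing vectors and fields are padded with zeros.

**Definition 5** A *frame of size $q$* on an open $V\subset Y$ consists of a lift $\xi=(\phi,\zeta):Y\to\mathbb R^{1+q}$ and support fields $\nu_i=(w_i,u_i)$, $i=1,\dots,q$, on $V$ such that:

- II.1 for each $y\in V$ there are $c_i\ge0$ with $\sum_ic_i\le2^q$ and $\sum_ic_iw_i(y)=-e_1$;
- II.2 the distance from $\nu_i(y)$ to $\mathcal K(\bar y)$ tends to $0$ as $y\in V$ tends to $\bar y\in Y\setminus V$;
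- II.3 $\zeta(y)=O(d_V(y))$ as $y\in Y$ tends to $\bar y\in Y\setminus V$.

**Lemma 6** *Let $V\subsetneq W\subset Y$ be open. Suppose that $\partial\phi=\operatorname{conv}\{v_1,\dots,v_\kappa\}$ on $S:=W\setminus V$, where the $v_j$ are continuous on $S$. If there is a frame of size $q$ on $V$, then there is a frame of size $q+\kappa$ on $W$.*

*Proof* **Step 1: auxiliary functions.** Applying (2) in both orders and using the continuity of $v_j$ gives

$$
\phi(z)-\phi(y)-v_j(y)^{\mathrm T}(z-y)=o(\tau)\qquad\text{as }y,z\to\bar y\text{ within }S .
$$

This is the hypothesis of Whitney's $C^1$ extension theorem [22]. Since $S$ is closed in $W$, that theorem and a partition of unity yield $a_j\in C^1(W)$ with $a_j=\phi$ and $\nabla a_j=v_j$ on $S$. Put $b_j:=\phi-a_j$.

Let $\delta$ be a regularized distance [20, Chap. VI, Theorem 2]: it is Lipschitz on $\mathbb R^n$, it is $C^1$ on $V$, and $d_V\le\delta\le Cd_V$ for a constant $C$.

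Choose a $\frac12$-Lipschitz function $R:\mathbb R^n\to[0,1]$ that is positive and $C^1$ on $W$, vanishes elsewhere, and satisfies

$$
\|\nabla a_j(z)-\nabla a_j(y)\|\le d_W(y)\qquad\text{if }y\in W,\ \|z-y\|\le R(y). \tag{8}
$$

A locally finite sum of bump functions with sufficiently small coefficients has these properties. Since $R\le d_W/2$, the points $z$ in (8) lie in $W$.

**Step 2: the new lift.** The set $T:=\{y\in W:\delta(y)<R(y)^2\}$ is open and contains $S$. For $y\in T$, let $p=p(y)$ be a nearest point of $\mathbb R^n\setminus V$. Then $\|p-y\|\le R(y)$, so $p\in S$. Define

$$
\beta:=\log(R^2/\delta)\ \text{ on }V,\qquad
\eta_j:=\beta_+b_j\ \text{ on }V,\qquad\eta_j:=0\ \text{ on }Y\setminus V .
$$

Note that $T\cap V=\{y\in V:\beta(y)>0\}$.

Let $y\in T$ and $z$ tend to $\bar y\in Y\setminus V$, with $\|z-y\|\le R(y)$; here $z=y$ is allowed. Then

$$
\nabla a_j(z)=v_j(p)+o(1). \tag{9}
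$$

This follows from the continuity of $\nabla a_j$ if $\bar y\in S$, and from (8) if $\bar y\notin W$. In particular, $\nabla a_j$ stays bounded on $[p,y]$. We have $b_j(p)=0$, and $\|\nabla\beta\|=O(1/\delta)$ on $T\cap V$. Hence, as $y\in T\cap V$ tends to $\bar y$,

$$
b_j=O(\delta),\qquad b_j\nabla\beta=O(1),\qquad\eta_j=O\big(\delta\log(R^2/\delta)\big)=O(R^2). \tag{10}
$$

Since $\delta\log(1/\delta)\to0$, the map $\eta$ is continuous on $Y$. We take $(\xi,\eta)$ as the new lift. It satisfies II.3 for $W$, because $d_V\le d_W$ and $R^2\le d_W$.

**Step 3: the new fields.** Let $\rho:=1/\beta$ on $T\cap V$, and define

$$
\sigma_j:=\big((-e_1,\rho e_j),\ \nabla a_j-\rho b_j\nabla\beta\big)\ \text{ on }T\cap V,\qquad\sigma_j:=\hat v_j\ \text{ on }S,
$$

where the block $\rho e_j$ is paired with $\eta$. By (9) and (10),

$$
\sigma_j(y)=\hat v_j(p)+o(1)\qquad\text{if } y\in T\cap V,\ y\to\bar y\in Y\setminus V,\ \rho(y)\to0. \tag{11}
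$$

Since $\rho\to0$ at points of $S$, the map $\sigma_j$ is continuous on $T$.

For $y\in T\cap V$, let $\theta_i(y)$ minimize

$$
\Big\|\nu_i(y)-\sum_j\theta_j\sigma_j(y)\Big\|^2+\rho(y)\|\theta\|^2
\quad\text{over}\quad\Big\{\theta\in\mathbb R^\kappa:\theta\ge0,\ \sum_j\theta_j\le1\Big\}.
$$

The minimizer is unique, and hence continuous in $y$. Put

$$
\varepsilon:=\rho+\sum_i\Big\|\nu_i-\sum_j\theta_{ij}\sigma_j\Big\| .
$$

By II.2 and the continuity of $\sigma_j$, we have $\varepsilon\to0$ at points of $S$.

Let $\chi:=(1-\varepsilon/R)_+$ on $T\cap V$, $\chi:=1$ on $S$, and $\chi:=0$ on $W\setminus T$. Since $\chi=0$ wherever $\beta\le1$, it vanishes near $W\setminus T$, and it is continuous on $W$. Reading products with $\chi$ as zero outside $T$, define

$$
\tilde\sigma_j:=\chi\sigma_j\ \text{ on }W,\qquad
\tilde\nu_i:=\nu_i-\chi\sum_j\theta_{ij}\sigma_j\ \text{ on }V,\qquad\tilde\nu_i:=0\ \text{ on }S .
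$$

These $q+\kappa$ maps are continuous on $W$.

Condition II.1 holds on $S$ because $\tilde\sigma_1=\hat v_1$ there. On $V\setminus T$ the old fields are unchanged. On $T\cap V$ we have $\nu_i=\tilde\nu_i+\sum_j\theta_{ij}\tilde\sigma_j$, so the sum of the coefficients in II.1 at most doubles.

Suppose that $y\in V$ tends to $\bar y\in Y\setminus V$ with $\chi(y)>0$. Then $\varepsilon(y)\to0$: this was shown above for $\bar y\in S$, and otherwise $\varepsilon<R\to0$. Thus (11) applies, and

$$
\rho(y)\to0,\qquad\delta(y)=o(R(y)^2),\qquad\nu_i(y)=\sum_j\theta_{ij}\hat v_j(p)+o(1). \tag{12}
$$

Along such a sequence all new fields are within $o(1)$ of $\mathcal K(p)$. On $S$ they belong to $\mathcal K(y)$, and where $\chi=0$ they are old fields or zero. Since $\mathcal K$ is locally bounded and has a closed graph, II.2 holds for $W$.

**Step 4: the inequality (4).** Let $y\in W$ and $z\in Y$ tend to $\bar y\in Y$. If $y\in S$, then (4) follows from (2). If $\chi(y)=0$, it is inherited from the old fields. So assume that $y\in T\cap V$ and $\chi(y)>0$.

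When $z\in T$, substituting $\phi=a_j+b_j$ gives

$$
\begin{aligned}
E[\sigma_j]={}&\rho(y)\Big[(\beta(z)-\beta(y))\,b_j(z)-b_j(y)\nabla\beta(y)^{\mathrm T}(z-y)\Big]\\
&-\Big[a_j(z)-a_j(y)-\nabla a_j(y)^{\mathrm T}(z-y)\Big],
\end{aligned} \tag{13}
$$

where the term containing $b_j(z)$ is read as zero if $z\in S$. In the first two cases below we show that $E[\sigma_j]=o(\tau)$, which gives (4) for all the new fields.

*Case 1: $\bar y\in V$.* Then $\bar y\in T$, because $\chi$ vanishes near $W\setminus T$. The claim follows from (13), since $\beta$ and $a_j$ are $C^1$ and $b_j$ is continuous near $\bar y$.

*Case 2: $\bar y\notin V$ and $\tau=O(\delta(y))$.* By (12), eventually $\tau\le R(y)$, and so $R(z)\ge R(y)/2$. Also $\delta(z)=O(\delta(y))=o(R(z)^2)$, so $z\in T$. If $z\in V$, then (10) and the inequality $|\log(s/t)|\le|s-t|/\min\{s,t\}$ give

$$
|(\beta(z)-\beta(y))\,b_j(z)|
=O\Big(\frac{\delta(z)\,\tau}{\min\{\delta(y),\delta(z)\}}+\frac{\delta(z)\,\tau}{R(y)}\Big)=O(\tau).
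$$

By (10), the first bracket in (13) is therefore $O(\tau)$, and it is multiplied by $\rho(y)\to0$. The second bracket is $o(\tau)$ by (9).

*Case 3: $\bar y\notin V$ and $\delta(y)=o(\tau)$.* Here $\|y-p\|=o(\tau)$ and $\delta(z)=O(\tau)$. Put

$$
\Delta_j:=\phi(z)-\phi(p)-v_j(p)^{\mathrm T}(z-p).
$$

By (2), $\Delta_j\ge-o(\tau)$. We claim that there is $\alpha=\alpha(y,z)\in[0,1]$, independent of $j$, with

$$
\rho(y)\,\eta_j(z)=\alpha\Delta_j+o(\tau). \tag{14}
$$

If $z\notin T\cap V$, then $\eta(z)=0$. If $\tau>R(y)$, then $R(z)\le2\tau$, and so $\eta(z)=O(\tau^2)$ by (10). In both situations take $\alpha:=0$.

Otherwise $[p,z]$ lies within distance $R(y)$ of $y$, and (9) gives $b_j(z)=\Delta_j+o(\tau)$. Take $\alpha:=\min\{1,\rho(y)\beta(z)\}$. Since $R(z)\le\frac32R(y)$, we have $\beta(z)-\beta(y)\le1+\delta(y)/\delta(z)$. Hence

$$
|\rho(y)\eta_j(z)-\alpha b_j(z)|=\rho(y)\,(\beta(z)-\beta(y))_+\,|b_j(z)|
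=\rho(y)\,O(\delta(z)+\delta(y))=o(\tau),
$$

which proves (14).

We also have $\rho(y)\eta_j(y)=b_j(y)=o(\tau)$. Together with (11) and (14), this gives

$$
E[\sigma_j]=-(1-\alpha)\Delta_j+o(\tau).
$$

By II.3, the old lift satisfies $\xi(z)-\xi(y)=O(\tau)$. Since $\nu_i$ has no component paired with $\eta$, (12) gives $E[\nu_i]=-\sum_j\theta_{ij}\Delta_j+o(\tau)$. Consequently,

$$
E[\tilde\sigma_j]=-\chi(1-\alpha)\Delta_j+o(\tau),\qquad
E[\tilde\nu_i]=-\big(1-\chi(1-\alpha)\big)\sum_j\theta_{ij}\Delta_j+o(\tau).
$$

Both expressions are at most $o(\tau)$, because $0\le\chi(1-\alpha)\le1$. □

**Proposition 3** *If $\phi$ is lower-$C^1$ on $Y$ and $\partial\phi$ is generated by $q$ maps, then $\phi$ is the optimal-value function of a program of type P with $X=\mathbb R^{n_x}$, at most $q+2$ variables, at most $q+1$ inequality constraints and no equality constraints.*

*Proof* The lift $\xi=\phi$ with no fields is a frame on the empty set. Applying Lemma 6 to the nonempty layers in order gives a frame on $Y$, whose size we may call $q$. Lemma 5 provides a function $g_i$ for each of its fields, and a function $g_0$ for the zero field. Consider

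$$
\min_{x\in\mathbb R^{1+q},\ t\in\mathbb R}\ x_1+g_0(x,y)+(2^q+1)\,t
\quad\text{s.t.}\quad t\ge0,\quad g_i(x,y)\le t\quad(i=1,\dots,q).
$$

Conditions I.1 and I.2 hold, and a large $t$ gives a Slater point. The point $(\xi(y),0)$ is feasible and has objective value $\phi(y)$. For any feasible $(x,t)$, II.1 and (5) give

$$
2^qt\ge\sum_ic_ig_i(x,y)\ge\sum_ic_iw_i(y)^{\mathrm T}(x-\xi(y))=\phi(y)-x_1 .
$$

The objective value is thus at least $\phi(y)+g_0(x,y)+t$. By (5), this exceeds $\phi(y)$ unless $(x,t)=(\xi(y),0)$. □

**Theorem 1** *Let $Y\subset\mathbb R^n$ be open. A function $\phi:Y\to\mathbb R$ is the optimal-value function of a program of type P if and only if it is lower-$C^1$ and both $k:=k(\phi)$ and $r:=r(\phi)$ are finite. In that case, the least number $m(\phi)$ of inequality constraints in such a program satisfies*

$$
\max\{\log_2k,\ \sqrt{2r}-2\}\ \le\ m(\phi)\ \le\ (n+1)k^2r+1 .
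$$

*If $n=1$, then $m(\phi)\le2r+1$.*

*Proof* Necessity and the lower bounds are Propositions 1 and 2. Sufficiency and the upper bound follow from Lemmata 1 and 2 and Proposition 3. If $n=1$, the two endpoints of $\partial\phi$ are continuous on each layer, so $\partial\phi$ is generated by $2r$ maps. □

**Corollary 1** *A semialgebraic function on an open subset of $\mathbb R^n$ is the optimal-value function of a program of type P if and only if it is lower-$C^1$ and has finitely many L-derivatives at each point. In that case $m(\phi)\le(n+1)k(\phi)+1$.*

*Proof* Necessity is part of Theorem 1. For sufficiency, combine Lemmata 1 and 3 with Proposition 3. □

The following examples show that the depth condition cannot be omitted, and that the lower bounds have the right order.

**Example 1** Let $Z=\{z_1,z_2,\dots\}\subset\mathbb R$ be nonempty, compact and at most countable, and let $\phi(y):=\sum_i2^{-i}|y-z_i|$. This function is convex, it is $C^1$ outside $Z$, and $k(\phi)=2$.

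The restriction of $\partial\phi$ to a closed set is discontinuous exactly at the non-isolated points of that set that lie in $Z$. Hence $D^{i+1}(\mathbb R)$ is the $i$th Cantor–Bendixson derivative of $Z$, and every depth $2,3,\dots,\infty$ occurs. Convex functions of one variable can therefore require arbitrarily many constraints. If $Z$ has order type $\omega^\omega+1$, no program of type P or J exists, although every directional derivative of $\phi$ is a maximum of two linear functions.

**Example 2** For $\phi(y)=\|y\|_1$ we have $k=2^n$ and $m(\phi)\le2n$, so the bound $\log_2k$ is attained up to a factor of two.

For the other bound, take the parameters $A\in\mathbb R^{q\times q}$ and $b,c\in\mathbb R^q$, and let

$$
\phi(A,b,c):=\min_{x\ge0,\ t\ge0}\ \tfrac12\|x\|^2+b^{\mathrm T}x+t
\quad\text{s.t.}\quad(c-A^{\mathrm T}x)_l\le t\quad(l=1,\dots,q).
$$

This program has type P and $2q+1$ inequalities. If $c=0$ and $A,b\ge0$, its solution is zero, and (3) gives

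$$
\partial\phi=\Big\{(0,0,\lambda):\lambda\ge0,\ \sum_l\lambda_l\le1,\ A\lambda\le b\Big\}.
$$

List the entries of $[A\ b]$ row by row. Let $C_j$ be the set of parameters with $c=0$ whose first $j$ entries are positive and whose other entries vanish. Then $C_j$ lies in the closure of $C_{j+1}$.

If entry $j+1$ is $A_{il}$, then $\lambda_l>0$ is possible at every point of $C_j$ and at no point of $C_{j+1}$. In that case $C_{j+1}\subset D^s(Y)$ implies $C_j\subset D^{s+1}(Y)$. There are $q^2$ such entries, so $r(\phi)>q^2$ and $m(\phi)\le2\sqrt{r(\phi)}+1$.

**Remark 1** The other two conditions of Theorem 1 cannot be omitted either. The function $-|y|$ fails only the lower-$C^1$ condition, and the Euclidean norm on $\mathbb R^2$ fails only the finiteness of $k$. Convexity in $x$ is what excludes the norm. Indeed,

$$
\|y\|=\min_x\ \|x\|^2+2\big\|\,y-\|x\|x\,\big\|_1 ,
$$

and the usual epigraph form of this nonconvex problem has $C^1$ data, satisfies the Mangasarian–Fromovitz constraint qualification, and has a unique solution.

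**Remark 2** The class in Theorem 1 is larger than the class of maxima of finitely many $C^1$ functions. The convex function $(y_1^2+y_2^4)^{1/2}$ has $k=r=2$. Its limiting gradients at the origin fill $[-1,1]\times\{0\}$, so it is not even piecewise differentiable.

### 3.3 Joint convexity

Joint convexity imposes a further restriction. It is an analogue, for differentiable constraints, of the neighborliness obstructions of Fawzi [7], Averkov [1] and Saunderson [17].

**Proposition 4** *Consider a program of type J with $m$ inequality constraints. Suppose that $\phi$ is differentiable at $y^1,\dots,y^N$, with distinct gradients $s^1,\dots,s^N$, and that each pair $s^i,s^j$ lies in $\partial\phi(y)$ for some $y\in Y$. Then $N\le2^m$.*

*Proof* Choose $x^i\in M(y^i)$ and $(\lambda^i,\mu^i)\in U(y^i)$. If $N>2^m$, then some $\lambda^i$ and $\lambda^j$ with $i\ne j$ have the same support $I$. Take $y$ with $s^i,s^j\in\partial\phi(y)$, and take $x\in M(y)$.

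By (3), the convex function $L(\cdot,\cdot,\lambda^i,\mu^i)$ has value $\phi(y^i)$ and gradient $(0,s^i)$ at $(x^i,y^i)$. The function $\phi$ is convex, and $s^i$ is a subgradient at both $y$ and $y^i$. Hence

$$
L(x,y,\lambda^i,\mu^i)\le\phi(y)=\phi(y^i)+(s^i)^{\mathrm T}(y-y^i).
$$

This Lagrangian is therefore affine on the segment from $(x^i,y^i)$ to $(x,y)$. So are its convex summands, and in particular $f$ and $g_l$ for $l\in I$. The same argument applies to $j$.

By (A), each of these functions has the same gradient at $(x^i,y^i)$, $(x,y)$ and $(x^j,y^j)$. The Jacobian of $h$ is constant, and $g_l(x^j,y^j)=0$ for $l\in I$. Thus $(\lambda^i,\mu^i)\in U(y^j)$, and (3) gives $s^i\in\partial\phi(y^j)=\{s^j\}$. This is a contradiction. □

**Theorem 2** *The optimal-value function of every program of type J is also the optimal-value function of a program of type P. The converse fails among convex functions. The convex function*

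$$
\phi(y):=\max_{t\in\mathbb R}\ \{y_1t+y_2t^2+y_3t^3-t^4\},\qquad y\in\mathbb R^3,
$$

*is the optimal-value function of a program of type P, but on no neighborhood of the origin is it that of a program of type J.*

*Proof* The first statement follows from Propositions 1 and 2 and Theorem 1.

The displayed function is finite, convex and semialgebraic. The set $\partial\phi(y)$ is the convex hull of the vectors $c(t):=(t,t^2,t^3)$ over the maximizers $t$, of which there are at most two. Corollary 1 therefore gives a program of type P.

For $a,b\in\mathbb R$, let $y(a,b)$ be the parameter value at which the polynomial in braces equals $a^2b^2-(t-a)^2(t-b)^2$. Then $y(a,b)\to0$ as $a,b\to0$, and

$$
\partial\phi(y(a,b))=\operatorname{conv}\{c(a),c(b)\}.
$$

In any neighborhood of the origin, the points $y(a,a)$ with small $a$ satisfy the hypotheses of Proposition 4 for arbitrarily large $N$. No program of type J can therefore exist. □

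## 4 Conclusions and future work

We have characterized the optimal-value functions of continuously differentiable parameterized convex programs that satisfy the strong Slater conditions and have a unique solution at every parameter value. They are the lower-$C^1$ functions with boundedly many L-derivatives and with a generalized gradient of finite depth. As conditions on programs, the partial and joint convexity settings of [18] are incomparable. When they are imposed at every parameter value, however, the first produces every function that the second does, and it also produces convex functions that the second does not.

Several questions remain open. We have not characterized the functions of type J, for which Proposition 4 gives an additional necessary condition. We do not know whether the upper bound in Theorem 1 must grow linearly with $r$. Finally, the construction is an existence proof that yields only $C^1$ data, and these data need not be semialgebraic when $\phi$ is. It would be useful to know when smoother or explicitly computable formulations exist.

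## References

1. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* **3**, 128–151 (2019)
2. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. *Proc. Lond. Math. Soc.* **114**, 133–158 (2017)
3. Baes, M., Diehl, M., Necoara, I.: Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Trans. Autom. Control* **53**, 1963–1967 (2008)
4. Bolte, J., Pauwels, E., Traoré, C.: The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503 (2026)
5. Cederberg, D., Zhang, W., Nobel, P., Boyd, S.: Disciplined nonlinear programming. arXiv:2606.02896 (2026)
6. Daniilidis, A., Georgiev, P.: Approximate convexity and submonotonicity. *J. Math. Anal. Appl.* **291**, 292–301 (2004)
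7. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. *Math. Program.* **175**, 109–118 (2019)
8. Gauvin, J., Dubeau, F.: Differential properties of the marginal function in mathematical programming. *Math. Program. Study* **19**, 101–119 (1982)
9. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. *Math. Oper. Res.* **38**, 248–264 (2013)
10. Hempel, A.B., Goulart, P.J., Lygeros, J.: Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Autom. Control* **60**, 1064–1069 (2015)
11. Hertling, P.: Topological complexity with continuous operations. *J. Complex.* **12**, 315–338 (1996)
12. Hogan, W.W.: Directional derivatives for extremal-value functions with applications to the completely convex case. *Oper. Res.* **21**, 188–209 (1973)
13. Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. *Math. Program.* **104**, 669–700 (2005)
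14. Ostrand, P.A.: Dimension of metric spaces and Hilbert's problem 13. *Bull. Am. Math. Soc.* **71**, 619–622 (1965)
15. Richberg, R.: Stetige streng pseudokonvexe Funktionen. *Math. Ann.* **175**, 257–286 (1968)
16. Rockafellar, R.T.: *Convex Analysis*. Princeton University Press, Princeton (1970)
17. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.* **30**, 1033–1047 (2020)
18. Song, Y., Barton, P.I.: Generalized derivatives of optimal-value functions with parameterized convex programs embedded. *J. Glob. Optim.* **89**, 355–378 (2024)
19. Spingarn, J.E.: Submonotone subdifferentials of Lipschitz functions. *Trans. Am. Math. Soc.* **264**, 77–89 (1981)
20. Stein, E.M.: *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton (1970)
21. van den Dries, L.: *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge (1998)
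22. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. *Trans. Am. Math. Soc.* **36**, 63–89 (1934)
23. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* **43**, 441–466 (1991)
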